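\documentclass[11pt,fleqn]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumerate}
\usepackage{fullpage}
\usepackage[colorlinks,citecolor=blue,linkcolor=red]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{construction}{Construction}

\newcommand{\CCMW}{\textsc{CC-Multi-Winner}}
\newcommand{\MMW}{\textsc{Monroe-Multi-Winner}}
\newcommand{\Clique}{\textsc{Clique}}
\newcommand{\opt}{\mathsf{opt}}
\newcommand{\rk}{\mathsf{rk}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\seq}[1]{\langle #1\rangle}
\newcommand{\decprob}[3]{%
  \begin{center}\begin{minipage}{0.9\linewidth}
  \textsc{#1}\\ \textbf{Input:} #2\\ \textbf{Question:} #3
  \end{minipage}\end{center}}

\title{The Sum of Misrepresentations Is W[1]-Hard to Approximate\\ under the Chamberlin-Courant Rule and the Monroe Rule}
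\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Strengthening the two theorems of Chen and Roy [arXiv~'22], we show that multi-winner determination under the Chamberlin-Courant (CC) rule and the Monroe rule, parameterized by the sum~$\beta$ of misrepresentations, is hard even to approximate.
For both rules and every computable function~$g$, it is W[1]-hard to distinguish optimum at most~$\beta$ from optimum greater than~$g(\beta)$.
For the Monroe rule with $m$ alternatives, the gap extends to $g(\beta)\cdot m^{1-\varepsilon}$ for every fixed $\varepsilon>0$, even if each winner represents three voters, whereas ratio $m-1$ is achievable in polynomial time.
Moreover, neither problem can be solved exactly in $2^{\beta^{O(1)}}\cdot|I|^{O(\beta^{1-\varepsilon})}$ time on instances~$I$, unless 3-SAT with $N$ clauses can be solved in $2^{O(N^{1-\delta})}$ time for some $\delta>0$.
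\end{abstract}

\section{Introduction}

An instance~$I$ of \CCMW{} consists of a set~$C$ of $m$ alternatives, a set~$V$ of $n$ voters, a linear order~$\succ_v$ on~$C$ for every voter~$v$, and a positive integer $k\le\min(m,n)$.
The \emph{rank}~$\rk_v(c)$ counts the alternatives that $v$ places above~$c$, so a first choice has rank zero.
A solution is an \emph{assignment} $\omega\colon V\to C$ with $|\omega(V)|=k$, and the members of $\omega(V)$ are its \emph{winners}.
The goal is to minimize the \emph{sum of misrepresentations} $\rho(\omega)=\sum_{v\in V}\rk_v(\omega(v))$.

In \MMW{}, the assignment must also be \emph{proportional}: the \emph{load} $|\omega^{-1}(c)|$ of every winner~$c$ is $\lfloor n/k\rfloor$ or $\lceil n/k\rceil$.
For either problem, $\opt(I)$ denotes the minimum of~$\rho$, and the decision version asks whether $\opt(I)\le\beta$ for a given bound~$\beta$.

Betzler et al.~\cite{BSU} showed that both decision problems can be solved in $|I|^{O(\beta)}$ time, and asked whether they are fixed-parameter tractable for~$\beta$.
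Chen and Roy~\cite{CR} proved that both are W[1]-hard.
This leaves two ways of exploiting a small optimum.
A fixed-parameter algorithm might find an assignment of value $2\beta$, or at least $2^\beta$.
An exact algorithm might have a much smaller exponent, such as $\sqrt\beta$.
Our first two theorems rule out the former possibility unless FPT${}={}$W[1].
All our reductions are deterministic.

\begin{theorem}\label{thm:CC}
For every computable function~$g$, it is W[1]-hard with respect to~$\beta$ to distinguish instances of \CCMW{} with $\opt(I)\le\beta$ from those with $\opt(I)>g(\beta)$.
\end{theorem}

\begin{theorem}\label{thm:M}
Fix a computable function~$g$, a real $\varepsilon>0$, and an integer $L\ge3$.
It is W[1]-hard with respect to~$\beta$ to distinguish instances of \MMW{} with $\opt(I)\le\beta$ from those with $\opt(I)>g(\beta)\cdot m^{1-\varepsilon}$, even if $n=Lk$.
\end{theorem}

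Thus, unless FPT${}={}$W[1], there are no computable $f$ and~$g$ such that, under either rule, a solution of value at most $g(\opt(I))$ can be found in $f(\opt(I))\cdot|I|^{O(1)}$ time.
The two theorems of Chen and Roy follow by taking $g(\beta)=\beta$.

The third theorem concerns the exponent.
The reductions in~\cite{CR} turn clique size~$h$ into $\beta=\Theta(h^3)$ for CC and $\beta=\Theta(h^4)$ for Monroe, so they say nothing about exponents above $\beta^{1/3}$ and $\beta^{1/4}$, respectively.
We obtain a conditional lower bound that is almost linear.

\begin{theorem}\label{thm:time}
Suppose that, for some $\varepsilon>0$, \CCMW{} or \MMW{} can be decided in $2^{\beta^{O(1)}}\cdot|I|^{O(\beta^{1-\varepsilon})}$ time.
Then, for some $\delta>0$, 3-SAT with $N$ clauses can be decided in $2^{O(N^{1-\delta})}$ time.
\end{theorem}

Three simple upper bounds complement these results. They match the class W[1], the exponent of~$m$, and the condition $L\ge 3$.

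\begin{proposition}\label{prop:upper}
\begin{enumerate}[(i)]
\item Both decision problems are in W[1] with respect to~$\beta$, and hence W[1]-complete.
\item \MMW{} has a polynomial-time $(m-1)$-approximation.
\item \MMW{} is solvable in polynomial time if $n\in\{k,2k\}$.
\end{enumerate}
\end{proposition}

We do not know whether the gap in Theorem~\ref{thm:CC} can also be raised to a fixed power of~$m$.

\section{Related Works}

The two rules were proposed in~\cite{CC,Monroe}, and NP-hardness results appear in~\cite{PRZ,LB,BSU}.
Skowron et al.~\cite{SFS} ruled out polynomial-time constant-factor approximations of the sum of misrepresentations unless P${}={}$NP.
That result does not apply to algorithms which may spend $f(\beta)$ time.

On the parameterized side, Betzler et al.~\cite{BSU} proved W[2]-hardness for~$k$ and fixed-parameter tractability for $k+\beta$.
For $\beta$ alone, we know of no lower bound beyond that of Chen and Roy~\cite{CR}.
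With approval ballots, recognizing optimum zero is already hard, which excludes every finite ratio~\cite{BSU,KSS}.
With ranks, optimum zero is easy to recognize, so the gap has to be created by the reduction.

Our proofs draw on several earlier ideas.
Voters with two relevant choices followed by blockers come from~\cite{CR}.
For Theorem~\ref{thm:CC}, we pass through the problem of finding a small set that violates Hall's condition, whose exact version is W[1]-hard by Gaspers et al.~\cite{GKOSS}.
Composing \Clique{} with a threshold graph is Lin's idea~\cite{Lin}.
Bhattacharyya et al.~\cite{EvenSet} derived from it constant-factor hardness of finding small bipartite subgraphs with prescribed minimum degrees, and Bukh et al.~\cite{BKN} built threshold graphs from random polynomials.
What we add is a deterministic family of threshold graphs in which the forbidden minimum degrees do not depend on the desired gap.
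We choose its coefficients by a Kronecker substitution and analyze them by a dimension count in the style of Shoup and Smolensky~\cite{SS}; Verbeken~\cite{Ver} uses the same substitution for explicit Ramsey graphs.

Theorem~\ref{thm:time} starts by embedding a formula in a routing network~\cite{Benes}, in the spirit of Marx~\cite{Marx}.
It then uses the subspace designs of Guruswami and Kopparty~\cite{GK} together with a discrete Brascamp--Lieb inequality~\cite{CDKSY}, a combination introduced by Brakensiek et al.~\cite{BCDZ} for list recovery.
We do not assume the Exponential Time Hypothesis, whose refutation was announced in 2026.
The assumption behind Theorem~\ref{thm:time} is the hypothesis SH advocated in~\cite{SH}, stated here for the number of clauses instead of variables.

\section{Preliminaries}

We write $[t]=\{1,\dots,t\}$, take $\log$ to base two, and set $0\log0=0$.
As in~\cite{CR}, $\seq{X}$ in a preference order stands for the members of~$X$ in some fixed order, and ``$\cdots$'' for all remaining alternatives.
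A voter \emph{lists} the alternatives that precede ``$\cdots$''.
We reduce from the following two problems. The first is W[1]-hard for~$h$~\cite{DF}.

\decprob{Clique}{A graph $G=(U,E)$ with $E\neq\emptyset$ and an integer $h\ge3$.}{Are there $h$ pairwise adjacent vertices in~$G$?}

\decprob{CSP}{Variables over a finite domain, and constraints, each given by a tuple of distinct variables and a table of allowed tuples of values.}{Can the variables be given values that are allowed by all constraints?}

The \emph{incidence graph} of a \textsc{CSP} instance joins each constraint to its variables.

We use one construction for each rule.
In the construction for CC, every item is a first choice of some voters. Dropping it from the winners forces us to elect the resources that it needs.
To reduce the number of winners, one must therefore drop a set of items that outnumbers its resources.

\begin{construction}\label{con:CC}
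We are given disjoint sets $Q$ of \emph{items} and $Z$ of \emph{resources}, a non-empty set $\Gamma(r)\subseteq Z$ for each $r\in Q$, and positive integers $\Delta<|Q|$ and~$\gamma$.
The alternatives are the items, the resources, and a set~$F_z$ of $\gamma$ new \emph{blockers} for each $z\in Z$.
For each $r\in Q$ and $z\in\Gamma(r)$ there is a voter
\[ v(r,z)\colon\quad r\succ z\succ\seq{F_z}\succ\cdots. \]
We set $k\coloneqq|Q|-\Delta$.
For $R\subseteq Q$, write $\Gamma(R)=\bigcup_{r\in R}\Gamma(r)$ and $\|R\|=\sum_{r\in R}|\Gamma(r)|$.
\end{construction}

\begin{lemma}\label{lem:CC}
The instance of Construction~\ref{con:CC} has the following properties.
\begin{enumerate}[(i)]
\item If $R\subseteq Q$ and $|R|-|\Gamma(R)|=\Delta$, then $\opt(I)\le\|R\|$.
\item If $\opt(I)\le\gamma$, then some $R\subseteq Q$ satisfies $|R|-|\Gamma(R)|\ge\Delta$ and $\|R\|\le\gamma$.
\end{enumerate}
\end{lemma}

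\begin{proof}
For~(i), assign $v(r,z)$ to~$z$ if $r\in R$, and to~$r$ otherwise.
The winners are the $k$ members of $(Q\setminus R)\cup\Gamma(R)$, and the ranks sum to $\|R\|$.

For~(ii), let $|\omega(V)|\le k$ and $\rho(\omega)\le\gamma$, and put $R\coloneqq Q\setminus\omega(V)$.
Each voter $v(r,z)$ with $r\in R$ receives an alternative of rank between $1$ and~$\gamma$.
Hence $\|R\|\le\gamma$, and each of the disjoint sets $\{z\}\cup F_z$ with $z\in\Gamma(R)$ contains a winner.
It follows that $|Q|-|R|+|\Gamma(R)|\le k=|Q|-\Delta$.
\end{proof}

Since the proof of~(ii) uses only $|\omega(V)|\le k$, our lower bounds for CC also hold if fewer than $k$ winners are permitted.

Under the Monroe rule, the loads act as equations.
We use them to force adjacent nodes of an incidence graph to select equally many options, and we add a root that selects exactly one.

\begin{construction}\label{con:M}
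We are given integers $L\ge3$ and $\gamma\ge1$, and a \textsc{CSP} instance whose incidence graph is connected and has $\ell\ge1$ edges.
The \emph{options} of a variable are its values, and those of a constraint are its allowed tuples.
On each edge at its node, an option \emph{shows} the value that it gives to the variable of that edge.
Attach a new \emph{root} node, with a single option, to one variable.
On the new edge, all options of both ends show the same symbol~$*$.

For each ordered pair $(\mu,\nu)$ of adjacent nodes and each value~$a$ shown on their edge by some option, create a \emph{link alternative} $(\mu,\nu,a)$.
Let $o$ be an option of a node~$\mu$ of degree~$D$.
Its \emph{port sequence} has $LD$ entries: for each neighbor~$\nu$, it contains $(\mu,\nu,a)$ once and $(\nu,\mu,a)$ exactly $L-1$ times, where $a$ is the value that $o$ shows on $\{\mu,\nu\}$.
We create the following voters and new alternatives for~$o$.
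\begin{itemize}
\item If $\mu$ is the root, create $L$ voters whose first choices are the entries of the port sequence.
\item Otherwise, create \emph{main alternatives} $x_0,\dots,x_{2D-2}$, each the first choice of $L$ new voters, and \emph{connectors} $y_1,\dots,y_{D-1}$.
Make $y_i$ the second choice of one voter of $x_{2i-2}$, of $L-2$ voters of $x_{2i-1}$, and of one voter of~$x_{2i}$.
The remaining $L(2D-1)-L(D-1)=LD$ voters take the entries of the port sequence as their second choices.
\end{itemize}
Every voter~$v$ continues with $\seq{F_v}\succ\cdots$, where $F_v$ is a set of $\gamma$ new blockers private to~$v$.
Let $k$ be the number of main alternatives plus one.
Then $n=Lk$ does not depend on~$\gamma$. Since every alternative is listed by some voter, $m\le(\gamma+2)n$.
\end{construction}

\begin{lemma}\label{lem:M}
In Construction~\ref{con:M}, $\opt(I)\le4L\ell$ if the \textsc{CSP} instance is satisfiable, and $\opt(I)>\gamma$ otherwise.
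\end{lemma}

\begin{proof}
A solution of the \textsc{CSP} instance selects one option at each node, and adjacent nodes show the same value on their edge.
Assign the voters of the selected non-root options to their second choices, and all other voters to their first choices.
Every load is $0$ or~$L$, so the assignment is proportional with $k$ winners.
There are at least two non-root nodes, and their degrees sum to $2\ell+1$.
Summing over these nodes, the misrepresentation is $L\sum_\mu(2\deg\mu-1)\le4L\ell$.

Conversely, let $\omega$ be a solution with $\rho(\omega)\le\gamma$.
Every voter receives an alternative that she lists, and every load is $0$ or~$L$.
A blocker is listed by only one voter, so it is not a winner.
A main alternative or connector is listed by exactly $L$ voters, so it receives all of them or none.
As $L\ge3$, the connector~$y_i$ is listed by voters of each of $x_{2i-2},x_{2i-1},x_{2i}$.
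Therefore the voters of a non-root option either all receive their first choices or all receive their second choices.
In the latter case, call the option \emph{active}. The root option is active by definition.

Fix an edge $\{\mu,\nu\}$ and a value~$a$ shown on it.
Let $i$ and~$j$ count the active options of $\mu$ and~$\nu$, respectively, that show~$a$ there.
The loads of $(\mu,\nu,a)$ and $(\nu,\mu,a)$ are $i+(L-1)j$ and $j+(L-1)i$.
Unless $i=j=0$, both equal~$L$, and $L\ge3$ then forces $i=j=1$.
So adjacent nodes have equally many active options.
By connectivity every node has exactly one, as the root does.
These options agree on all edges and thus solve the \textsc{CSP} instance.
\end{proof}

\section{Proof for Theorem~\ref{thm:CC}}

We first construct a polynomial for which a small number of field elements cannot satisfy more equations than there are elements.

\begin{lemma}\label{lem:generic}
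There is a computable function~$f$ with the following property.
Given positive integers $p,\kappa,q_0$, one can compute in $f(p,\kappa)\cdot q_0^{O(1)}$ time a field~$\F_q$ with $q_0\le q\le f(p,\kappa)\cdot q_0$ and a polynomial $P\in\F_q[X_1,\dots,X_p]$ of degree less than~$\kappa$ in each variable such that
\[ |\{z\in A^p\mid P(z)\in A\}|\le|A|\qquad\text{for all $A\subseteq\F_q$ with $|A|<\kappa$.} \]
\end{lemma}

\begin{proof}
Put $K\coloneqq\kappa^p$, $D\coloneqq p\kappa^2$, and $\Lambda\coloneqq(2DK)^K$.
By exhaustive search, find an irreducible polynomial over~$\F_2$ of degree $\max(\Lambda^K,\lceil\log q_0\rceil)$. Let $\theta$ be a root and $\F_q=\F_2(\theta)$.
Let $\mu_0,\dots,\mu_{K-1}$ be the monomials of degree less than~$\kappa$ in each variable, and define
\[ P\coloneqq\sum_{j=0}^{K-1}\theta_j\mu_j,\qquad\text{where }\theta_j\coloneqq\theta^{\Lambda^j}. \]
The bounds on $q$ and on the running time are immediate.

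Suppose that $|A|=\alpha<\kappa$ and that $P$ maps distinct points $z_0,\dots,z_\alpha\in A^p$ into~$A$.
By Lagrange interpolation on~$A^p$, the matrix $(\mu_j(z_i))_{i,j}$ has rank $\alpha+1$.
Choose a set~$J$ of $\alpha+1$ columns whose determinant~$\xi$ is nonzero.
We call the members of~$A$ and the coefficients $\theta_j$ with $j\notin J$ the \emph{generators}.
Counted with repetition, there are $\alpha+(K-\alpha-1)=K-1$ of them.
Consider the linear system
\[ \sum_{j\in J}\mu_j(z_i)\,\theta_j=P(z_i)-\sum_{j\notin J}\mu_j(z_i)\,\theta_j\qquad(0\le i\le\alpha). \]
It has at most $\kappa$ rows.
Since $P(z_i)$ is itself a generator, all matrix entries and right-hand sides are polynomials over~$\F_2$ of degree at most $p\kappa$ in the generators.
By Cramer's rule, $\xi\theta_j$ is such a polynomial of degree at most~$D$ for every $j\in J$.
The determinant~$\xi$ has degree at most $p\kappa(\kappa-1)<D$, so the same holds for $j\notin J$.

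Let $0\le e<\Lambda^K$ have digits $e_0,\dots,e_{K-1}$ in base~$\Lambda$. Then
\[ \xi^{K\Lambda}\,\theta^e=\xi^{K\Lambda-\sum_je_j}\prod_j(\xi\theta_j)^{e_j} \]
is a polynomial over~$\F_2$ of degree at most $DK\Lambda$ in the generators.
These $\Lambda^K$ field elements therefore span an $\F_2$-space of dimension at most $(2DK\Lambda)^{K-1}<\Lambda^K$.
But they are linearly independent over~$\F_2$, because $\xi\ne0$ and $\theta$ has degree at least~$\Lambda^K$.
This is a contradiction.
\end{proof}

Now let $(G,h)$ be an instance of \Clique{} with $G=(U,E)$. Define
\[ \sigma\coloneqq\binom h2,\qquad W\coloneqq(h+1)(h+2),\qquad\tau\coloneqq\sigma W+1,\qquad\beta\coloneqq\sigma\tau(W+\sigma-1), \]
and $\gamma\coloneqq\max(1,\lceil g(\beta)\rceil)$. Note that $\beta=O(h^8)$ does not depend on~$g$.

Apply Lemma~\ref{lem:generic} with $p=3h+2$, $\kappa=4\gamma$, and $q_0=\max(\tau,\lceil|U|^{1/h}\rceil)$.
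Identify $U$ with a subset of~$\F_q^h$ and let $B\coloneqq\F_q^{2h+1}$.
For $u\in U$ and $b\in B$, put
\[ \chi(u,b)\coloneqq\bigl(P(0,u,b),\,P(1,u,b)\bigr)\in\F_q^2. \]
For each $c=(c_1,\dots,c_h)\in(\F_q^2)^h$, let $H_c$ be the bipartite graph on $U\cup B$ in which $u$ and~$b$ are adjacent if and only if $\chi(u,b)\in\{c_1,\dots,c_h\}$.
These are our threshold graphs.

\begin{claim}\label{cl:threshold}
\begin{enumerate}[(i)]
\item Any $h$ vertices of~$U$ have at least $\tau$ common neighbors in some~$H_c$.
\item No $H_c$ has a non-empty subgraph with at most $2\gamma$ edges in which all vertices from~$U$ have degree greater than~$W$ and all vertices from~$B$ have degree at least $h+1$.
\end{enumerate}
\end{claim}

\begin{proof}
Given $u_1,\dots,u_h$, the map $b\mapsto(\chi(u_1,b),\dots,\chi(u_h,b))$ has $q^{2h+1}$ arguments and at most $q^{2h}$ values.
Some value~$c$ is taken at least $q\ge\tau$ times, which proves~(i).

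Suppose that a subgraph as in~(ii) has $x$ vertices from~$U$, $y$ vertices from~$B$, and $w$ edges.
Then $x\ge h+1$, $w>Wx$, and $w\ge(h+1)y$.
Let $A\subseteq\F_q$ consist of $0$, $1$, the $2h$ coordinates of~$c$, and the coordinates of these $x+y$ vertices. We have
\begin{align*}
|A|&\le2+2h+hx+(2h+1)y\le(h+2)x+(2h+1)y\\
&<\frac{w}{h+1}+\frac{(2h+1)w}{h+1}=2w\le\kappa.
\end{align*}
Each edge $\{u,b\}$ of the subgraph gives two points $(0,u,b)$ and $(1,u,b)$ of~$A^p$ that $P$ maps into~$A$.
These $2w>|A|$ points are distinct, contrary to Lemma~\ref{lem:generic}.
\end{proof}

Let $Q$ be the set of triples $(c,e,b)$ with $e\in E$ such that $b$ is adjacent in~$H_c$ to both endpoints of~$e$.
Create $W$ resources for each pair $(c,e)$ and $\sigma-1$ resources for each pair $(c,b)$.
Let $\Gamma(c,e,b)$ consist of the resources of $(c,e)$ and those of $(c,b)$.
For each edge~$e$ and each $b\in B$ some $c$ makes $(c,e,b)$ an item, so $|Q|\ge2$.
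Apply Construction~\ref{con:CC} with $\Delta=1$ and the above~$\gamma$.

There are $q^{4h+1}$ pairs $(c,b)$, and $q$ exceeds $|U|^{1/h}$ by at most a factor computable from~$h$.
The reduction therefore takes $f'(h)\cdot|U|^{O(1)}$ time for a computable~$f'$.

For the forward direction, let $G$ have a clique of size~$h$.
By Claim~\ref{cl:threshold}(i), its vertices have $\tau$ common neighbors in some~$H_c$.
Let $R$ consist of the $\sigma\tau$ items $(c,e,b)$ with $e$ an edge of the clique and $b$ one of these neighbors. Then
\[ |\Gamma(R)|=\sigma W+(\sigma-1)\tau=\sigma\tau-1\qquad\text{and}\qquad\|R\|=\beta. \]
Lemma~\ref{lem:CC}(i) gives $\opt(I)\le\beta$.

For the backward direction, suppose that $\opt(I)\le\gamma$ although $G$ has no clique of size~$h$.
By Lemma~\ref{lem:CC}(ii), some set~$R$ of at most $\gamma$ items satisfies $|R|>|\Gamma(R)|$.
Take $R$ inclusion-minimal with this property; it is non-empty.
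Items with different first components share no resource, so by minimality all items of~$R$ have the same first component~$c$.

Every edge~$e$ that occurs in~$R$ occurs in more than $W$ of its items.
Otherwise, deleting these items would lower $|R|$ by at most~$W$ and $|\Gamma(R)|$ by at least~$W$, against minimality.
For the same reason, every $b$ that occurs in~$R$ occurs in at least $\sigma$ of its items.

Consider the subgraph of~$H_c$ formed by the edges $\{u,b\}$ with $u\in e$ for some $(c,e,b)\in R$.
It has at most $2\gamma$ edges, and its vertices from~$U$ have degree greater than~$W$.
Each of its vertices from~$B$ is adjacent to all endpoints of at least $\binom h2$ distinct edges of~$G$.
As $G$ has no clique of size~$h$, there are at least $h+1$ such endpoints.
This contradicts Claim~\ref{cl:threshold}(ii) and proves Theorem~\ref{thm:CC}.\qed

\section{Proof for Theorem~\ref{thm:M}}

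We may assume that $\varepsilon<1$ and that $g$ takes positive integer values.
Write an instance $(G,h)$ of \Clique{} as a \textsc{CSP} instance with $h$ variables over~$U$ and an adjacency constraint for each pair of variables.
Its incidence graph is connected and has $\ell=h(h-1)$ edges.
Put $\beta\coloneqq4L\ell$ and apply Construction~\ref{con:M} with
\[ \gamma\coloneqq\bigl(3n\cdot g(\beta)\bigr)^{\lceil1/\varepsilon\rceil}. \]
This is well defined because $n$ does not depend on~$\gamma$.
Since $n$ is polynomial in $|U|+h$ and $\varepsilon$ is fixed, we have a parameterized reduction.

By Lemma~\ref{lem:M}, $\opt(I)\le\beta$ if $G$ has a clique of size~$h$, and $\opt(I)>\gamma$ otherwise.
Finally, $m\le3n\gamma$ gives
\[ g(\beta)\cdot m^{1-\varepsilon}\le3n\cdot g(\beta)\cdot\gamma^{1-\varepsilon}\le\gamma, \]
which proves Theorem~\ref{thm:M}.\qed

\section{Proof for Theorem~\ref{thm:time}}

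Let the assumed algorithm run in $2^{O(\beta^c)}\cdot|I|^{O(\beta^{1-\varepsilon})}$ time, where $c$ is a positive integer and, without loss of generality, $\varepsilon<1$.
Given a 3-CNF formula with $N$ clauses, put
\[ d\coloneqq\lceil4/\varepsilon\rceil,\qquad\eta\coloneqq\frac1{2c(d+2)^2},\qquad t\coloneqq\lceil N^\eta\rceil,\qquad b\coloneqq\lceil N/t^d\rceil,\qquad a\coloneqq6db. \]
The numbers $d$ and~$\eta$ are constants, and we assume throughout that $N$ is sufficiently large.
For each rule we will construct, in $2^{O(at\log N)}$ time, an equivalent instance $(I,\beta)$ with
\begin{equation}\label{eq:target}
\beta\le t^{d+2}\qquad\text{and}\qquad\log|I|=O(at\log N)=O\bigl(t^{1-d}N\log N\bigr).
\end{equation}
This suffices. Indeed, $\beta^c=O(\sqrt N)$ and $\beta^{1-\varepsilon}\le t^{d-2}$, so the formula is decided in time
\[ 2^{O(\sqrt N+(N\log N)/t)}\le2^{O(N^{1-\eta/2})}. \]

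\paragraph{From formulas to grids.}
A \emph{line} of a grid $[t]^d$ is obtained by fixing all coordinates but one, which is called its \emph{direction}.

\begin{claim}\label{cl:grid}
In $2^{O(at)}N^{O(1)}$ time one can compute a \textsc{CSP} instance equivalent to the formula that has variable set $[t]^d$, domain $\{0,1\}^a$, and one constraint on each line.
\end{claim}

\begin{proof}
We first recall Bene\v s routing~\cite{Benes}: every permutation~$\pi$ of $[t]^d$ is a composition of $2d-1$ permutations, each of which moves points only along lines.
This is clear for $d=1$.
For larger~$d$, join the direction-1 line through~$p$ to the direction-1 line through $\pi(p)$, for every point~$p$.
This gives a $t$-regular bipartite multigraph, which has a proper edge coloring with colors from~$[t]$.
First replace the first coordinate of each~$p$ by the color of its edge.
Next correct the other coordinates, by induction within each of the $t$ hyperplanes.
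Finally correct the first coordinate.
All of this takes polynomial time.

By repeating literals and clauses, assume that there are exactly $bt^d$ clauses with three variable occurrences each. Place $b$ clauses at each point.
Let $o\mapsto o^+$ be a permutation of the occurrences that cycles through the occurrences of each variable.
Joining the point of~$o$ to the point of~$o^+$ gives a $3b$-regular bipartite multigraph.
Split it into $3b$ permutations of $[t]^d$ and route each of them.
Every occurrence~$o$ receives a walk $p_0(o),\dots,p_{2d-1}(o)$ from its point to that of~$o^+$.
For each~$i$, every point equals $p_i(o)$ for exactly $3b$ occurrences.

Store a bit $x_{o,i}$ at $p_i(o)$, so that every point holds $a$ bits.
Require $x_{o,i}=x_{o,i+1}$ for $0\le i<2d-1$, and $x_{o,2d-1}=x_{o^+,0}$.
Require also that each clause is true when $x_{o,0}$ is read as the value of the variable at~$o$.
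These conditions can be met if and only if the formula is satisfiable.
The bits of each condition lie on one line, and the constraint of a line is the conjunction of all conditions whose bits lie on it.
\end{proof}

\paragraph{The Monroe rule.}
The incidence graph of this instance is connected and has $dt^d$ edges.
Apply Construction~\ref{con:M} with $L=3$ and $\gamma=\beta=12dt^d$.
By Lemma~\ref{lem:M}, the result is an equivalent instance, and it satisfies~\eqref{eq:target}.

\paragraph{The CC rule.}
Here we cannot simply take allowed tuples as items and values as resources, because many tuples of a single constraint may use very few values.
We prevent such savings by encoding the grid with a tensor code. Put
\[ T\coloneqq t\lceil\log t\rceil^3,\qquad M\coloneqq dT^{d-1},\qquad s\coloneqq\lceil a^{1/d}\rceil,\qquad\alpha\coloneqq\frac{2t}T\ln M. \]
Thus $M$ is the number of lines of~$[T]^d$.
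We have $s\ge N^{1/d}/t\ge t^d$ and $\alpha=O(1/\log^2t)$, so for large~$N$,
\begin{equation}\label{eq:par}
s\ge2M\qquad\text{and}\qquad\alpha\le\frac1{24d\log T}.
\end{equation}
Choose a prime~$q$ with $sT<q\le2sT$ and a generator~$\zeta$ of~$\F_q^\times$.
For $i\in[T]$, let $Y_i\coloneqq\{\zeta^j\mid(i-1)s\le j<is\}$. These sets are disjoint.
For a point $p\in[T]^d$, let $Y_p\coloneqq Y_{p_1}\times\dots\times Y_{p_d}$, and for a line~$\lambda$ of $[T]^d$, let $Y_\lambda\coloneqq\bigcup_{p\in\lambda}Y_p$.

A \emph{label at~$p$} is a function $Y_p\to\F_q$.
It \emph{decodes} to a value in $\{0,1\}^a$: read the first $a$ of its $s^d$ entries in a fixed order, and replace nonzero entries by~$1$.
A \emph{word on~$\lambda$} is a function $\psi\colon Y_\lambda\to\F_q$ with two properties.
\begin{enumerate}[(W1)]
\item Whenever all coordinates other than the direction of~$\lambda$ are fixed, $\psi$ is a polynomial of degree less than $ts$ in the remaining coordinate.
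\item If $\lambda$ meets $[t]^d$, then the labels $\psi|_{Y_p}$ with $p\in\lambda\cap[t]^d$ decode to a tuple allowed by the constraint on $\lambda\cap[t]^d$.
\end{enumerate}
The word~$\psi$ \emph{uses} the $T$ labels $\psi|_{Y_p}$, $p\in\lambda$.
There are $T^dq^{s^d}$ labels and at most $Mq^{ts^d}$ words.
As $s^d=O(a)$, all can be enumerated in $2^{O(at\log N)}$ time.

To show that words on one line share few labels, we need two known results.
Let $K_i$ be the space of polynomials over~$\F_q$ of degree less than $ts$ that vanish on~$Y_i$, and let $H$ denote Shannon entropy.
\begin{itemize}
\item \emph{Subspace designs} (\cite{GK}; see also \cite[Theorem~2.4]{BCDZ}).
Every space~$\mathcal U$ of polynomials over~$\F_q$ of degree less than $ts$ with $\dim\mathcal U=u\le s$ satisfies
$\sum_{i\in[T]}\dim(\mathcal U\cap K_i)\le u(ts-1)/(s-u+1)$.
In particular, the sum is at most $2tu$ if $u\le s/2$.
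\item \emph{Discrete Brascamp--Lieb inequality} (\cite{CDKSY}; in this form, \cite[Theorem~1.8]{BCDZ}).
Let $\pi_1,\dots,\pi_T$ be linear maps on a finite-dimensional $\F_q$-space~$\mathcal V$, and let $\kappa>0$.
If $\kappa\dim\mathcal U\le\sum_i\dim\pi_i(\mathcal U)$ for all subspaces $\mathcal U\subseteq\mathcal V$, then $\kappa H(X)\le\sum_iH(\pi_i(X))$ for every random variable~$X$ on~$\mathcal V$.
\end{itemize}

\begin{claim}\label{cl:expand}
Any $x\le M$ distinct words on one line use at least $(1-\alpha)Tx$ labels.
\end{claim}

\begin{proof}
Assume $x\ge1$.
Identify the functions on this line that satisfy (W1) with tuples $(f_1,\dots,f_J)$ of polynomials of degree less than $ts$, where $J=s^{d-1}$.
Taking the label at the $i$th point of the line is a linear map~$\pi_i$ with kernel~$K_i^J$.
Let $\mathcal V$ be the span of the $x$ words. By~\eqref{eq:par}, $\dim\mathcal V\le s/2$.

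For a subspace $\mathcal U\subseteq\mathcal V$ and $j\in[J]$, put
$\mathcal U_j\coloneqq\{f_j\mid f\in\mathcal U,\ f_1=\dots=f_{j-1}=0\}$.
Then $\dim\mathcal U=\sum_j\dim\mathcal U_j$.
The same operation applied to $\mathcal U\cap\ker\pi_i$ yields subspaces of $\mathcal U_j\cap K_i$.
The subspace design bound therefore gives
\[ \sum_i\dim(\mathcal U\cap\ker\pi_i)\le\sum_j\sum_i\dim(\mathcal U_j\cap K_i)\le2t\dim\mathcal U. \]
So the Brascamp--Lieb inequality applies with $\kappa=T-2t$.
Let $X$ be uniform on the $x$ words, and let $y_i$ count their labels at the $i$th point.
We obtain $(T-2t)\log x\le\sum_i\log y_i$.
By the inequality of arithmetic and geometric means, $\sum_iy_i\ge Tx^{1-2t/T}\ge(1-\alpha)Tx$.
\end{proof}

The next claim shows that the remaining savings are too small to make up for spreading the words unevenly over the grid.

\begin{claim}\label{cl:rigid}
If $M$ distinct words use at most $T^d$ labels, then the formula is satisfiable.
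\end{claim}

\begin{proof}
For a vector~$y$ of non-negative integers with sum~$S$, define
\[ \Psi(y)\coloneqq\sum_py_p\log y_p,\qquad\Phi(y)\coloneqq S\log S-\Psi(y)=\sum_{p\colon y_p>0}y_p\log\frac S{y_p}. \]
Both functions are non-decreasing in each integer coordinate; for~$\Phi$, the partial derivative is $\log(S/y_p)\ge0$.
Let $z_p$ count the labels at~$p$ used by the $M$ words, and let $x_\lambda$ count the words on~$\lambda$ among them.
We first show that every line satisfies
\begin{equation}\label{eq:line}
Tx_\lambda\log T\le\Phi(z|_\lambda)+\frac1{2d}\Psi(z|_\lambda).
\end{equation}
Write $x=x_\lambda$, and let $y_p\le z_p$ count the labels at $p\in\lambda$ used by these $x$ words alone.
By monotonicity, it suffices to prove~\eqref{eq:line} with $y$ in place of~$z|_\lambda$.
This is trivial for $x=0$. For $x=1$ we have $\Phi(y)=T\log T$.
For $x\ge2$, we use $1\le y_p\le x$, Claim~\ref{cl:expand}, and $\log(1-\alpha)\ge-2\alpha$ to get
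\begin{align*}
\Phi(y)&\ge(1-\alpha)Tx\log\bigl((1-\alpha)T\bigr)\ge Tx\log T-3\alpha Tx\log T,\\
\Psi(y)&\ge\sum_{p\in\lambda}(y_p-1)\ge(1-\alpha)Tx-T\ge Tx/4.
\end{align*}
Since $3\alpha\log T\le1/(8d)$ by~\eqref{eq:par}, inequality~\eqref{eq:line} follows.

Now let $S\coloneqq\sum_pz_p\le T^d$, and let $X=(X_1,\dots,X_d)$ be a random point that equals~$p$ with probability $z_p/S$.
By the chain rule, and because conditioning does not increase entropy,
\[ \sum_\lambda\Phi(z|_\lambda)=S\sum_{j=1}^dH\bigl(X_j\mid(X_i)_{i\ne j}\bigr)\le S\cdot H(X)=S\log S-\Psi(z). \]
Every point lies on $d$ lines, so $\sum_\lambda\Psi(z|_\lambda)=d\,\Psi(z)$.
Summing~\eqref{eq:line} over all lines gives
\[ T^d\log(T^d)=TM\log T\le S\log S-\tfrac12\Psi(z). \]
Hence $S=T^d$ and $\Psi(z)=0$, which means that $z_p=1$ for all~$p$.
A word is determined by its labels, so each line carries at most one of the $M$ words, and therefore exactly one.
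By (W2), the labels at the points of $[t]^d$ decode to a solution of the \textsc{CSP} instance.
\end{proof}

Conversely, suppose that the \textsc{CSP} instance has a solution.
Choose labels at the points of $[t]^d$ that decode to it.
Together they form a function on $(Y_1\cup\dots\cup Y_t)^d$, which extends to a polynomial of degree less than $ts$ in each variable.
Its restrictions to the sets~$Y_\lambda$ are $M$ words that use exactly $T^d$ labels.
In particular, we may reject the formula if there are fewer than $M$ words in total.

Otherwise, let the resources be the labels, let $Q$ contain $T$ copies of every word, and let $\Gamma$ map each copy to the labels it uses.
Apply Construction~\ref{con:CC} with
\[ \Delta\coloneqq TM-T^d=(d-1)T^d\qquad\text{and}\qquad\gamma\coloneqq\beta\coloneqq T^2M=dT^{d+1}. \]
Then $1\le\Delta<|Q|$, and the instance satisfies~\eqref{eq:target}.

For the forward direction, let $R$ contain all copies of the $M$ words obtained from a solution.
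Then $|R|-|\Gamma(R)|=\Delta$ and $\|R\|=\beta$, so $\opt(I)\le\beta$ by Lemma~\ref{lem:CC}(i).

For the backward direction, let $\opt(I)\le\beta$.
Lemma~\ref{lem:CC}(ii) gives a set~$R$ with $|R|\le TM$ and $|\Gamma(R)|\le|R|-\Delta$.
Let $j$ be the number of distinct words with a copy in~$R$.
If $j\ge M$, then any $M$ of them use at most $TM-\Delta=T^d$ labels.
If $j<M$, then they use at most $Tj-\Delta=T^d-T(M-j)$ labels, and after adding any $M-j$ other words, at most $T^d$ labels are used.
In both cases the formula is satisfiable by Claim~\ref{cl:rigid}.
This proves Theorem~\ref{thm:time}.\qed

\section{Proof for Proposition~\ref{prop:upper}}

For~(i), we use the characterization of Chen, Flum, and Grohe~\cite{CFG}.
A problem is in W[1] if a nondeterministic random access machine decides it with time, registers, and stored numbers bounded by $f(\beta)\cdot|I|^{O(1)}$, and makes all its guesses within the last $f(\beta)$ steps, for a computable~$f$.

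In the deterministic phase, tabulate all ranks and assign every voter to her first choice.
Record the loads, the number of winners, and the number of winners whose load violates proportionality.
An assignment of value at most~$\beta$ differs from this one on at most $\beta$ voters.
Guess these distinct voters and their new alternatives.
At most $2\beta$ loads change, so $\beta^{O(1)}$ steps suffice to update both counters and to check feasibility and value under either rule.
Hardness is known from~\cite{CR}.

For~(ii), all proportional assignments have the same loads $L_1\ge\dots\ge L_k$.
Suppose that the winner of load~$L_i$ is the first choice of $p_i$ voters.
Then at most $\sum_i\min(p_i,L_i)$ voters have rank zero, and this is attained by serving first choices before filling the remaining places.
Replacing a winner by a more popular non-winner does not decrease this sum. Neither does giving the larger of two loads to the more popular of two winners.
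So the sum is maximized by taking the $k$ alternatives ranked first most often, in non-increasing order of popularity.
The resulting assignment minimizes the number of voters of positive rank.
That number is at most $\opt(I)$, and each such voter contributes at most $m-1$.

For~(iii), the case $n=k$ is minimum-weight bipartite matching.
For $n=2k$, form a graph with one vertex for each voter and two copies of each alternative.
Join the two copies by an edge of weight zero, and join each voter~$v$ to both copies of each alternative~$c$ by edges of weight $\rk_v(c)$.
A perfect matching gives every alternative zero or two voters, and every proportional assignment arises in this way.
A minimum-weight perfect matching is therefore an optimal solution.\qed

\end{document}
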